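# Cyclically Pseudomonotone Equilibrium Problems Which Are Not Minimization Problems

Claude

*Autonomous unpublished manuscript*

Consider the equilibrium bifunctions on a Banach space $\mathbb X$ which are locally Lipschitz and pseudoconvex in the second variable, upper sign continuous and cyclically pseudomonotone. Castellani and Giuli showed that their solution sets obey the same formula as those of pseudoconvex minimization problems. We ask whether the solution sets of such a bifunction are the sets of minimizers of a single real function, from which no regularity is required. This holds for all these bifunctions if and only if $\mathbb X$ is separable: we construct a counterexample on every nonseparable Banach space.

On Hilbert spaces the answer is positive when the diagonal subdifferential operator is single-valued, locally Lipschitz and strictly pseudomonotone. On nonseparable Hilbert spaces no Hölder exponent below one suffices, and strictness cannot be dropped even for $C^\infty$ bifunctions. Finally, the assertion that every space of density $\aleph_1$ carries a counterexample which is skew-symmetric in sign is true under Martin's Maximum and false under $\diamondsuit$.

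*Keywords:* Equilibrium problem, diagonal subdifferential, cyclic pseudomonotonicity, nonseparable Banach space, utility function

*Mathematics Subject Classification:* 47H05, 46B26, 91B16, 03E35

## 1. Introduction

Let $\mathbb X$ be a real Banach space and let $f:\mathbb X\times\mathbb X\to\mathbb R$ vanish on the diagonal. For a nonempty closed convex set $C\subseteq \mathbb X$, the solutions of the equilibrium problem associated with $f$ form the set
$$S(f,C)=\{x\in C : f(x,y)\ge 0,\ \forall y\in C\}.$$
The choice $f(x,y)=\varphi(y)-\varphi(x)$ gives the minimizers of $\varphi$ on $C$.

Castellani and Giuli [1] studied this problem through the diagonal subdifferential operator $T_f(x)=\partial^\circ f(x,\cdot)(x)$, where $\partial^\circ$ is the Clarke subdifferential. We call $f$ *admissible* when it satisfies the hypotheses of their final theorem, which are recalled below. For such $f$ they proved that $T_f$ is D-maximal pseudomonotone, cyclically pseudomonotone and pseudomonotone$_*$, as the subdifferential of a pseudoconvex function is. They deduced that $S(f,C)$ has the same description as the solution set of a pseudoconvex program [1, Theorem 4.3 and Corollary 4.4].

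One may hope to improve these results by showing that every admissible problem is a minimization problem. By Rockafellar's theorem [15], a cyclically monotone operator on any Banach space is contained in the subdifferential of a convex function. For the generalized cyclic monotonicity of Daniilidis and Hadjisavvas [2], the closest result is due to De Pascale and Pegon [4]. They prove that every cyclically quasimonotone operator on a separable Banach space has a quasiconvex potential. They also give a cyclically quasimonotone operator without a potential on a nonseparable Hilbert space [4, Theorem A and Proposition 2.13].

There are related examples in utility theory. Monteiro [12] found a continuous convex preference without a utility function on a closed convex subset of a Banach lattice. Estévez and Hervés [5] found continuous preferences without a utility function on every nonseparable metric space, with no convexity. These results do not determine the spaces on which admissible problems are minimization problems.

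In this paper we show that they are exactly the separable ones. The separable case (Section 2) follows from a classical argument. The main result (Section 3) is a counterexample on every nonseparable Banach space, obtained without additional set-theoretic axioms. In Section 4 we locate the regularity threshold for strictly pseudomonotone operators on Hilbert spaces. In Section 5 we show that the usual axioms cannot provide counterexamples on all nonseparable spaces if $f(x,y)$ and $f(y,x)$ are also required to have opposite signs.

We end this section with the definitions. A locally Lipschitz function $\varphi$ is $\partial^\circ$-pseudoconvex if $\varphi(y)\ge\varphi(x)$ whenever $\langle x^*,y-x\rangle\ge0$ for some $x^*\in\partial^\circ\varphi(x)$. Such a function is quasiconvex. A bifunction $f$ vanishing on the diagonal is **admissible** if:

- every $f(x,\cdot)$ is locally Lipschitz and $\partial^\circ$-pseudoconvex;
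- $f$ is upper sign continuous: if $f(z,y)\ge0$ for all $z$ in the open segment $(x,y)$, then $f(x,y)\ge0$;
- $f$ is cyclically pseudomonotone: if $x_{n+1}=x_1$ and $f(x_i,x_{i+1})\ge0$ for $i=1,\dots,n$, then all these numbers are zero.

We write $N(x,C)$ for the normal cone, $p'(x;v)$ for the directional derivative of a convex function, $s_+$ for $\max\{s,0\}$ and $\omega_1$ for the first uncountable ordinal. We need the following facts.

**Theorem 1.1 ([1, Theorems 2.2 and 3.10]).** *Let $f$ be admissible.*

*(i) A point $x\in C$ belongs to $S(f,C)$ if and only if some $x^*\in T_f(x)$ satisfies $\langle x^*,y-x\rangle\ge0$ for all $y\in C$.*

*(ii) If $x_{n+1}=x_1$, $x_i^*\in T_f(x_i)$ and $\langle x_i^*,x_{i+1}-x_i\rangle\ge0$ for $i=1,\dots,n$, then all these numbers are zero.*

## 2. Equivalence with a minimization problem

Throughout this section $f$ is admissible.

**Definition 2.1.** A function $\varphi:\mathbb X\to\mathbb R$ is an *objective* for $f$ if $S(f,C)=\operatorname{argmin}_C\varphi$ for every nonempty closed convex set $C$.

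No continuity is asked of $\varphi$. Write $x\trianglelefteq y$ if there are points $x=z_0,\dots,z_n=y$, with $n\ge1$, and $z_i^*\in T_f(z_i)$ such that
$$\langle z_i^*,z_{i+1}-z_i\rangle\ge0,\qquad i=0,\dots,n-1.$$
Following [4], write $x\prec y$ if all these inequalities can be taken strict. Both relations are transitive, and $\trianglelefteq$ is reflexive. By Theorem 1.1(ii), $x\prec y$ excludes $y\trianglelefteq x$.

A *potential* of $T_f$ is a real function $\varphi$ such that $x\prec y$ implies $\varphi(x)<\varphi(y)$. Equivalently, $T_f(x)$ is normal at $x$ to $\{\varphi\le\varphi(x)\}$ for every $x$.

**Lemma 2.2.** *A function $\varphi$ is an objective for $f$ if and only if it is a potential of $T_f$ and is nondecreasing with respect to $\trianglelefteq$.*

**Proof.** Let $\varphi$ be an objective, $x^*\in T_f(x)$ and $\langle x^*,y-x\rangle\ge0$. Then $x\in S(f,[x,y])$, so $\varphi(x)\le\varphi(y)$. If $\langle x^*,y-x\rangle>0$, Theorem 1.1 gives $y\notin S(f,[x,y])$, so $\varphi(x)<\varphi(y)$.

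Conversely, let $\varphi$ have the two properties. Theorem 1.1(i) gives $S(f,C)\subseteq\operatorname{argmin}_C\varphi$. If $x\in C\setminus S(f,C)$, take $y\in C$ with $f(x,y)<0$. By upper sign continuity, $f(z,y)<0$ for some $z\in(x,y)$. For $z^*\in T_f(z)$, pseudoconvexity yields $\langle z^*,y-z\rangle<0$, that is, $\langle z^*,x-z\rangle>0$. Hence $\varphi(z)<\varphi(x)$. $\square$

The next proof uses Rader's countable base construction [14]. For closely related statements see [7] and [4, Theorem A].

**Theorem 2.3.** *If $\mathbb X$ is separable, every admissible bifunction has an objective.*

**Proof.** Let $(V_k)_{k\ge1}$ be a base of open sets. Define $\varphi(y)$ as the sum of $2^{-k}$ over those $k$ for which some $z\in V_k$ satisfies $z\trianglelefteq y$. This function is nondecreasing with respect to $\trianglelefteq$.

Suppose $x^*\in T_f(x)$ and $\langle x^*,y-x\rangle>0$. Choose $k$ with $y\in V_k\subseteq\{z:\langle x^*,z-x\rangle>0\}$. Every $z\in V_k$ satisfies $x\prec z$, so $k$ contributes to $\varphi(y)$ but not to $\varphi(x)$. Thus $\varphi(x)<\varphi(y)$, and Lemma 2.2 applies. $\square$

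All our counterexamples rest on the following obstruction.

**Definition 2.4.** A *long chain* for $f$ is a family $(u_\alpha)_{\alpha<\omega_1}$ such that $u_\alpha\prec u_\beta$ whenever $\alpha<\beta$.

There is no strictly increasing map from $\omega_1$ into $\mathbb R$. Hence a long chain rules out both a potential and an objective. The first part of the proof of Lemma 2.2 shows that the identity in Definition 2.1 then cannot hold even for all segments $C$.

## 3. Characterization of separable Banach spaces

We fill the region between two convex bodies with an uncountable succession of layers, and let $T_f$ be normal to them. The layers touch one another, and condition (c) below preserves cyclic pseudomonotonicity at the contact points.

Let $\Lambda$ be the closed long segment. Its elements are the symbols $\alpha+r$, with $\alpha<\omega_1$ and $0\le r<1$, ordered lexicographically, together with a last element $\omega_1$. It is compact and connected in the order topology. For $\alpha<\omega_1$ define a continuous function on $\Lambda$ by
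$$w_\alpha(t)=\begin{cases}1,& t\le\alpha,\\ 1-r,& t=\alpha+r,\\ 0,& t\ge\alpha+1.\end{cases}$$

Consider $F:\Lambda\times\mathbb X\to[0,+\infty]$, put $B_t=\{x:F(t,x)\le1\}$, and assume the following.

- **(a)** Each $F(t,\cdot)$ is convex, even and lower semicontinuous. It vanishes at $0$ and is continuous at every point of $B_t$. The set $B_t$ is bounded.
- **(b)** Each $F(\cdot,x)$ is continuous and nonincreasing.
- **(c)** If some $F(t,\cdot)$ is identically $1$ on a segment, then every $F(s,\cdot)$ is constant on that segment.

The Minkowski functional $p_t$ of $B_t$ is an equivalent norm. It is nonincreasing in $t$, and $p_t-1$ has the same sign as $F(t,\cdot)-1$. The next two lemmas use only these last two facts and the convexity and continuity of $p_t$. They therefore also hold with $p_t=F(t,\cdot)$, when these functions are finite and continuous.

Define
$$\tau(x)=\begin{cases}\min\{t:x\in B_t\},&x\in B_{\omega_1},\\ \omega_1,&x\notin B_{\omega_1},\end{cases}\qquad f(x,y)=p_{\tau(x)}'(x;y-x).\tag{1}$$
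The minimum exists by (b). Each $f(x,\cdot)$ is convex and Lipschitz, and $T_f(x)=\partial p_{\tau(x)}(x)$.

**Lemma 3.1.** *Under (a)–(c), the bifunction (1) is admissible.*

**Proof.** From (b) and the connectedness of $\Lambda$,
$$p_{\tau(x)}(x)\le1\ \text{ if }\tau(x)<\omega_1,\qquad p_{\tau(x)}(x)\ge1\ \text{ if }\tau(x)>0.\tag{2}$$
Order $\Lambda\times\mathbb R$ lexicographically and set $\rho(x)=(\tau(x),p_{\tau(x)}(x))$. Fix $x,y$ and write $t=\tau(x)$. We claim that
$$\rho(y)\le\rho(x)\iff p_t(y)\le p_t(x).\tag{3}$$
This is clear if $\tau(y)=t$. If $\tau(y)<t$, then $p_t(y)\le1\le p_t(x)$. If $\tau(y)>t$, then $p_t(y)>1\ge p_t(x)$. This proves (3). In particular the sets $\{y:\rho(y)\le\rho(x)\}$ are closed.

If $f(x,y)>0$, then $p_t(y)>p_t(x)$, so $\rho(y)>\rho(x)$. We show next that $f(x,y)\ge0$ implies $\rho(y)\ge\rho(x)$. In this case $p_t\ge p_t(x)$ on $[x,y]$, so $\rho(y)<\rho(x)$ would force $s:=\tau(y)<t$. By (2),
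$$1\le p_t(x)\le p_t(y)\le p_s(y)\le1.$$
Then $F(t,\cdot)=1$ on $[x,y]$ and $F(s,y)=1$. Condition (c) gives $F(s,x)=1$, contradicting $s<\tau(x)$. The two implications show that $f$ is cyclically pseudomonotone.

Finally, put $z_\lambda=x+\lambda(y-x)$ and suppose that $f(z_\lambda,y)\ge0$ for all $\lambda\in(0,1)$. By positive homogeneity of directional derivatives, $f(z_\lambda,z_\mu)\ge0$ for $0<\lambda<\mu<1$, and hence $\rho(z_\lambda)\le\rho(z_\mu)$. Letting $\lambda\downarrow0$ gives $\rho(x)\le\rho(z_\mu)$. If $f(x,y)<0$, then $p_t(z_\mu)<p_t(x)$ for small $\mu$. This gives $\rho(z_\mu)\le\rho(x)$ by (3), and also $\rho(z_\mu)\ne\rho(x)$, a contradiction. Thus $f$ is upper sign continuous. $\square$

We record a consequence of the subgradient inequality:
$$F(\tau(x),x)=1,\quad x^*\in T_f(x)\quad\Longrightarrow\quad x^*\in N(x,B_{\tau(x)}),\quad\langle x^*,x\rangle>0.\tag{4}$$

Having uncountably many layers is not enough, because $\prec$ might leave different layers incomparable. The next lemma lets us travel inside a layer.

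**Lemma 3.2.** *Assume (a)–(c). Let $P$ be a two-dimensional subspace, $\beta<\omega_1$, and $c:[\frac14,\frac12]\to P$ a $C^1$ curve with $F(\beta+r,c(r))=1$ for all $r$. Suppose that, on a neighborhood of the curve in $P$,*
$$F(\beta+r,x)=g(x)+(1-r)h(x),\qquad 0\le r<1,$$
*where $g,h$ are $C^1$ and $h>0$. Then $c(\frac14)\prec c(\frac12)$.*

**Proof.** Since $h>0$, we have $\tau(c(r))=\beta+r$. Let $n(r)=\nabla g(c(r))+(1-r)\nabla h(c(r))$. Differentiating $F(\beta+r,c(r))=1$ gives
$$\langle n(r),c'(r)\rangle=h(c(r))>0.$$
By (4), the restriction to $P$ of any element of $T_f(c(r))$ is a positive multiple of $n(r)$. By uniform continuity there is $\delta>0$ such that $\langle n(r),c(\tilde r)-c(r)\rangle>0$ whenever $0<\tilde r-r<\delta$. A partition of mesh less than $\delta$ completes the proof. $\square$

We can now prove the main result.

**Theorem 3.3.** *For a Banach space $\mathbb X$ the following are equivalent:*

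*(i) $\mathbb X$ is separable;*

*(ii) every admissible bifunction on $\mathbb X$ has an objective;*

*(iii) $T_f$ has a potential for every admissible bifunction $f$ on $\mathbb X$.*

*More precisely, every nonseparable $\mathbb X$ carries an admissible $f$ with a long chain. The functions $f(x,\cdot)$ can be taken convex with a common Lipschitz constant, and $T_f$ equal to the subdifferential of an equivalent norm outside a bounded set.*

**Proof.** Section 2 gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Let $\mathbb X$ be nonseparable. We construct $F$ satisfying (a)–(c) for which the bifunction (1), defined with the Minkowski functionals, has a long chain. The additional properties then follow from $p_t\le p_0$ and from $\tau=\omega_1$ outside $B_{\omega_1}$.

*Case 1: some sequence $(e_k)_{k\ge1}$ of norm-one functionals separates the points of $\mathbb X$.*

The function $q(x)=\sum_k2^{-k}\langle e_k,x\rangle^2$ is continuous and strictly convex. Choose unit vectors $x_\alpha$, $\alpha<\omega_1$, each outside the closed span of its predecessors. After changing signs and passing to an uncountable subfamily, there are $k$ and $\delta>0$ with $\langle e_k,x_\alpha\rangle\ge\delta$ for all $\alpha$. Put $R=1+2^{k/2}/\delta$. On the convex cone generated by the $x_\alpha$ we have $\langle e_k,x\rangle\ge\delta\|x\|$. On this cone, therefore,
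$$q(x)\le1\quad\Longrightarrow\quad\|x\|<R.\tag{5}$$

For $\alpha\le\omega_1$ let $d_\alpha$ be the distance from $\operatorname{span}\{x_\gamma:\gamma<\alpha\}$. Put $d_{\alpha+r}=(1-r)d_\alpha+rd_{\alpha+1}$ and
$$F(t,x)=(\|x\|-R)_++q(x)+d_t(x).$$
Condition (a) is clear. Condition (b) holds because $d_\lambda=\inf_{\alpha<\lambda}d_\alpha$ at every limit ordinal $\lambda\le\omega_1$. Condition (c) follows from strict convexity.

Let $u_\alpha$ be the positive multiple of $x_\alpha$ with $F(\alpha+\frac12,u_\alpha)=1$. Since $d_\alpha(x_\alpha)>0=d_{\alpha+1}(x_\alpha)$, we have $\tau(u_\alpha)=\alpha+\frac12$ and $q(u_\alpha)<1$.

Fix $\alpha<\beta$ and $u^*\in T_f(u_\alpha)$. Let $v$ be the positive multiple of $x_\alpha$ with $q(v)=1$. It lies beyond $u_\alpha$, so (4) gives $\langle u^*,v-u_\alpha\rangle>0$. For $\varepsilon>0$ and $r\in[\frac14,\frac12]$ put
$$y(r)=(2-4r)x_\alpha+\varepsilon x_\beta,\qquad c(r)=\lambda(r)y(r),$$
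where $\lambda(r)$ is the positive root of
$$\lambda^2q(y(r))+\lambda(1-r)\varepsilon\, d_\beta(x_\beta)=1.$$
The curve $c$ is $C^1$. By (5), at the points $x=ax_\alpha+bx_\beta$ near it we have $b>0$ and
$$F(\beta+r,x)=q(x)+(1-r)\,b\,d_\beta(x_\beta).$$
Lemma 3.2 gives $c(\frac14)\prec c(\frac12)=u_\beta$. Moreover $c(\frac14)\to v$ as $\varepsilon\downarrow0$, so $u_\alpha\prec c(\frac14)$ for small $\varepsilon$. Hence $u_\alpha\prec u_\beta$.

*Case 2: no countable set of functionals separates the points of $\mathbb X$.*

A standard recursion gives a biorthogonal system $(x_\alpha,e_\alpha)_{\alpha<\omega_1}$ with $\|x_\alpha\|=1$. At stage $\alpha$, let $Y$ be the closed span of the previous vectors, and take countably many functionals separating the points of $Y$. These functionals and the previous $e_\gamma$ vanish at a common unit vector $x_\alpha$, which must lie outside $Y$. Choose $e_\alpha$ vanishing on $Y$ with $\langle e_\alpha,x_\alpha\rangle=1$.

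Passing to an uncountable subfamily, we may assume $\|e_\alpha\|\le M$ for all $\alpha$. Let $E$ be the linear span of the $x_\alpha$, let $\theta(s)=(|s|-1)_+^2$, and define
$$F(t,x)=(\|x\|-5)_++2M\operatorname{dist}(x,E)+\sum_{\alpha<\omega_1}(1+w_\alpha(t))\,\theta(\langle e_\alpha,x\rangle).$$

On an open ball of radius $1/M$ centered in $E$, only finitely many terms of the sum are nonzero. These balls cover $B_t$, which gives the continuity required in (a). The rest of (a) is clear. For fixed $x$, the sum is either infinite for all $t$ or uniformly convergent in $t$, which gives (b).

If $F(t,\cdot)=1$ on a segment, each of its convex summands is affine there. The function $\theta$ is affine on a nondegenerate interval only if it vanishes on it. Thus every $\theta(\langle e_\alpha,\cdot\rangle)$ is constant on the segment, and (c) follows.

Put $u_\alpha=(1+\sqrt{2/3})x_\alpha$. Then $F(\alpha+\frac12,u_\alpha)=1$ and $\tau(u_\alpha)=\alpha+\frac12$. Fix $\alpha<\beta$, let $P=\operatorname{span}\{x_\alpha,x_\beta\}$, and for $r\in[\frac14,\frac12]$ define $c(r)=a(r)x_\alpha+b(r)x_\beta$ by
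$$a(r)=\tfrac{19}{10}(2-4r),\qquad b(r)=1+\sqrt{\frac{1-\theta(a(r))}{2-r}}.$$
This curve is $C^1$, with $b(r)>1$ and $\|c(r)\|<4$. Near it,
$$F(\beta+r,ax_\alpha+bx_\beta)=\theta(a)+\theta(b)+(1-r)\theta(b).$$
Lemma 3.2 gives $c(\frac14)\prec c(\frac12)=u_\beta$.

Near $u_\alpha$ we have $F(\alpha+\frac12,ax_\alpha+bx_\beta)=\frac32\theta(a)$. By (4), the elements of $T_f(u_\alpha)$ restrict on $P$ to positive multiples of $e_\alpha$. Since $\frac{19}{10}>1+\sqrt{2/3}$, we get $u_\alpha\prec c(\frac14)$, and again $u_\alpha\prec u_\beta$. $\square$

The second construction alone would not suffice: under the continuum hypothesis there are nonseparable spaces without uncountable biorthogonal systems (see [6]).

The operators just constructed are D-maximal pseudomonotone and pseudomonotone$_*$ by [1, Corollaries 3.7 and 4.2], and the formula of [1, Theorem 4.3] describes their solution sets. By Theorem 2.3, the restriction of $f$ to any separable closed subspace has an objective.

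## 4. Regular diagonal subdifferential operators

We now ask whether more regularity restores the objective. A single-valued operator $T$ is *strictly pseudomonotone* if, for $x\ne y$,
$$\langle T(x),y-x\rangle\ge0\quad\Longrightarrow\quad\langle T(y),y-x\rangle>0.$$
The use of a Lipschitz condition to determine level surfaces is classical in demand theory (see [11]). It also underlies the finite-dimensional theorem in [3].

**Theorem 4.1.** *Let $f$ be an admissible bifunction on a Hilbert space of any dimension. If $T=T_f$ is single-valued, locally Lipschitz and strictly pseudomonotone, then $f$ has an objective.*

**Proof.** By Theorem 2.3 we may assume that the dimension is infinite. Apply Szpilrajn's theorem [16], that every partial order has a linear extension, to the quotient order of $\trianglelefteq$. This gives a total preorder $\sqsubseteq$ extending $\trianglelefteq$ such that $x\prec y$ excludes $y\sqsubseteq x$.

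Every $z\in[y_1,y_2]$ satisfies $z\trianglelefteq y_1$ or $z\trianglelefteq y_2$. Hence the sets
$$K(x)=\operatorname{cl}\{y:y\sqsubseteq x\}$$
are convex. They are nested, and $K(x)\subseteq\{y:\langle T(x),y-x\rangle\le0\}$. For $K=K(x)$ we also have
$$y\in K,\quad\langle T(z),y-z\rangle>0\quad\Longrightarrow\quad z\in\operatorname{int}K.\tag{6}$$
Indeed, after a small perturbation we may assume $y\sqsubseteq x$, and the inequality persists near $z$.

By (6), $T(z)\in N(z,K)$ at every boundary point $z$ of $K$. Also, if $z\in K$ and $T(z)\ne0$, then $z-\varepsilon T(z)\in\operatorname{int}K$ for small $\varepsilon>0$.

Call $K(x)$ a *body* when $T(x)\neq0$. A body is a proper subset with nonempty interior. Strict pseudomonotonicity excludes nondegenerate segments in its boundary, so a body contains no line. It also implies that the zero set $Z$ of $T$ has at most one point.

We claim that two bodies $K_1\subsetneq K_2$ satisfy
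$$\operatorname{bd}K_1\cap\operatorname{bd}K_2\subseteq Z.\tag{7}$$
Let $z\notin Z$ be a common boundary point and put $\nu=T(z)$. Near $z$, the boundary of $K_i$ consists of the points $z+h+\psi_i(h)\nu$, where $h\perp\nu$ is small and $\psi_i$ is continuous and concave with $\psi_i(0)=0$. Fix a small $h$. Since $T$ is normal to the boundary, both Lipschitz functions $\zeta(s)=\psi_i(sh)$ solve
$$\zeta'(s)=-\frac{\langle T(z+sh+\zeta(s)\nu),h\rangle}{\langle T(z+sh+\zeta(s)\nu),\nu\rangle}\quad\text{a.e. on }[0,1],\qquad\zeta(0)=0.$$
The right-hand side is Lipschitz in $\zeta$, so $\psi_1(h)=\psi_2(h)$.

The common boundary points outside $Z$ therefore form a nonempty open and closed subset of $\operatorname{bd}K_1\setminus Z$. This last set is connected. Indeed, any two of its points lie in a three-dimensional section through an interior point of $K_1$. The boundary of that section is homeomorphic to a sphere or a plane, and stays connected when one point is removed.

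It follows that $\operatorname{bd}K_1\subseteq\operatorname{bd}K_2$. But a segment from $\operatorname{int}K_1$ to $K_2\setminus K_1$ meets $\operatorname{bd}K_1$ inside $\operatorname{int}K_2$. This contradiction proves (7).

Fix a two-dimensional affine plane $P\supseteq Z$ and a dense sequence $(a_k)$ in $P$. Set
$$\varphi(x)=\sum_k2^{-k}\exp\bigl(-\operatorname{dist}(a_k,K(x))\bigr).$$
This function is nondecreasing with respect to $\trianglelefteq$. Let $\langle T(x),y-x\rangle>0$, so that $K_1=K(x)\subsetneq K_2=K(y)$ are bodies. Suppose that $\varphi(x)=\varphi(y)$.

Then every $a\in P$ has the same distance from $K_1$ and $K_2$. For $a\in P\setminus K_1$, its projection on $K_1$ is thus a common boundary point. Such points $a$ exist, since $K_1$ contains no line. By (7), $Z=\{z\}$ for some $z\in K_1$, and $P\setminus K_1\subseteq z+N(z,K_1)$.

The closed sets $K_1$ and $z+N(z,K_1)$ cover $P$ and meet only at $z$. Since $P\setminus\{z\}$ is connected, $P\subseteq z+N(z,K_1)$. This is impossible, because a normal cone to a set with nonempty interior contains no line. Hence $\varphi(x)<\varphi(y)$, and Lemma 2.2 applies. $\square$

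Two examples show that the assumptions are sharp. In the first, Lipschitz continuity is replaced by Hölder continuity with exponent arbitrarily close to one.

**Example 4.2.** Let $\mathbb X$ be any nonseparable Hilbert space, $(e_\alpha)_{\alpha<\omega_1}$ an orthonormal family and $m\ge2$ an even integer. The function
$$F(t,x)=\|x\|^2+\sum_\alpha w_\alpha(t)\langle e_\alpha,x\rangle^m$$
is finite, $C^1$ and strongly convex in $x$, and it satisfies (a)–(c). Take $p_t=F(t,\cdot)$ in (1). We obtain the admissible bifunction $f(x,y)=\langle T(x),y-x\rangle$, where $T(x)=\nabla p_{\tau(x)}(x)$.

If $\langle T(x),y-x\rangle\ge0$, then $\rho(x)\le\rho(y)$. By (3) and strong convexity,
$$\langle T(y),y-x\rangle\ge\|y-x\|^2.$$
Thus $T$ is strictly, and even strongly, pseudomonotone.

We show that $T$ is Hölder continuous on bounded sets with exponent $\sigma=1-1/m$. On a fixed ball, all $p_t$ and $\nabla p_t$ have a common Lipschitz constant $L$. It suffices to consider points $x,y$ of the ball with $s=\tau(x)<t=\tau(y)$. By (2), $p_s(x)\le1\le p_t(y)$. With $\Delta_\alpha=w_\alpha(s)-w_\alpha(t)\in[0,1]$, we get
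$$\sum_\alpha\Delta_\alpha\langle e_\alpha,y\rangle^m=p_s(y)-p_t(y)\le p_s(y)-p_s(x)\le L\|x-y\|.$$
Since $1\le2\sigma\le2$,
$$\|\nabla p_s(y)-\nabla p_t(y)\|^2=m^2\sum_\alpha\Delta_\alpha^2\langle e_\alpha,y\rangle^{2m-2}\le m^2\Bigl(\sum_\alpha\Delta_\alpha\langle e_\alpha,y\rangle^m\Bigr)^{2\sigma}.$$
Therefore $\|T(x)-T(y)\|\le L\|x-y\|+m(L\|x-y\|)^\sigma$.

Nevertheless $f$ has a long chain. Let $u_\alpha$ be the positive multiple of $e_\alpha$ with $F(\alpha+\frac12,u_\alpha)=1$. Then $\|u_\alpha\|<1$, so $\langle T(u_\alpha),e_\alpha-u_\alpha\rangle>0$. For $\alpha<\beta$,
$$F(\beta+r,ae_\alpha+be_\beta)=a^2+b^2+(1-r)b^m.$$
Let $c(r)$ be the positive multiple of $(2-4r)e_\alpha+\varepsilon e_\beta$ at which this expression equals $1$. The curve is $C^1$ by the implicit function theorem, and $c(\frac14)\to e_\alpha$ as $\varepsilon\downarrow0$. For small $\varepsilon$, Lemma 3.2 gives $u_\alpha\prec c(\frac14)\prec u_\beta$.

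The second example shows that strictness cannot be removed, even when $f$ is $C^\infty$ and $T_f$ has no zeros. As in [5, 12], the underlying preference takes its values in a long line.

**Example 4.3.** Suppose that $\mathbb X$ has a bounded family of nonzero functionals $(e_\alpha)_{1\le\alpha<\omega_1}$ such that
$$\{\alpha:|\langle e_\alpha,x\rangle|\ge\varepsilon\}\ \text{ is finite for all }x\in\mathbb X,\ \varepsilon>0.\tag{8}$$
Every nonseparable Hilbert space has such a family. Fix $z\ne0$. After discarding countably many functionals and reindexing, all of them vanish at $z$. Choose $e_0\in\mathbb X^*$ with $\langle e_0,z\rangle=1$.

Let $\eta(s)=se^{-1/s}$ for $s>0$ and $\eta(s)=0$ otherwise. This function is convex and $C^\infty$. The open long ray $\Lambda^\circ=\Lambda\setminus\{0,\omega_1\}$ admits a $C^\infty$ structure [9]. For $\alpha<\omega_1$, choose an increasing diffeomorphism $\chi_\alpha$ of its interval $(0,\alpha+2)$ onto $\mathbb R$ with $\chi_\alpha(\alpha+1)=0$. Put $b_\alpha=\eta(-\chi_\alpha)$, extended by zero, and
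$$G(t,x)=b_0(t)\exp\langle e_0,x\rangle+\sum_{\alpha\ge1}b_\alpha(t)\,\eta(\langle e_\alpha,x\rangle-1).$$

By (8) the sum is locally finite in $x$, so $G$ is $C^\infty$ on $\Lambda^\circ\times\mathbb X$. It is convex in $x$. Each $G(\cdot,x)$ decreases from $+\infty$ to $0$, with nonzero derivative wherever it is positive. By the implicit function theorem, the equation $G(\kappa(x),x)=1$ defines a $C^\infty$ map $\kappa:\mathbb X\to\Lambda^\circ$. Set
$$f(x,y)=G(\kappa(x),y)-1.$$

This bifunction is $C^\infty$ and convex in $y$. It is positive, zero or negative according as $\kappa(y)$ is greater than, equal to or less than $\kappa(x)$. Hence it is admissible. The operator $T=T_f$ has no zeros, because the convex function $G(\kappa(x),\cdot)$ equals $1$ at $x$ and tends to $0$ along $-sz$ as $s\to+\infty$.

Every sequence $(x_n)$ has an upper bound for $\prec$. To see this, choose $h_n$ with $\langle T(x_n),h_n\rangle>0$. By (8) there is $\alpha\ge1$ such that $\langle e_\gamma,h_n\rangle=0$ for all $n$ and all $\gamma\ge\alpha$. For $t\ge\alpha$, the function $G(t,\cdot)$ is then invariant under translations along each $h_n$. Since $e_\alpha\ne0$, there is $y$ with $\kappa(y)>\alpha$. For all $s\in\mathbb R$,
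$$T(y+sh_n)=T(y),\qquad\langle T(y),h_n\rangle=0.$$
Fix $u$ with $\langle T(y),u-y\rangle>0$. For each $n$ and all large $s$, we have $x_n\prec y+sh_n\prec u$. Transfinite recursion now produces a long chain.

## 5. Bifunctions which are skew-symmetric in sign

Call $f$ *skew-symmetric in sign* if $\operatorname{sign}f(x,y)=-\operatorname{sign}f(y,x)$ for all $x,y$. Both $\varphi(y)-\varphi(x)$ and the bifunction of Example 4.3 have this property. We show that it cannot be added to Theorem 3.3 on the basis of the usual axioms (ZFC).

We use two additional axioms, for which we refer to [8]. Jensen's principle $\diamondsuit$ is consistent relative to ZFC. Martin's Maximum is consistent relative to ZFC with a supercompact cardinal.

The space in the next lemma comes from Ostaszewski's method [13]. Similar spaces were used by Koszmider and Zieliński [10] for a different purpose.

**Lemma 5.1.** *Assume $\diamondsuit$. There is a locally compact space $\Omega$, obtained by refining the order topology of $\omega_1$, with the following property. Let $\mathbb X=C_0(\Omega)$, and let $\mathbb X_\xi$ consist of the functions vanishing outside $[0,\xi]$. If $(\mu_{\xi,n})_{\xi<\omega_1,\,n\ge1}$ is a bounded family in $\mathbb X^*$ and each $\mu_{\xi,n}$ vanishes on $\mathbb X_\xi$, then:*

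*(i) for some sequence $(\xi_n)$, the functionals $\mu_{\xi_n,n}$ converge weak$^*$ to $0$;*

*(ii) for some sequence $(\xi_n)$ and some compact open set $V$, we have $\mu_{\xi_n,n}(V)\ge\|\mu_{\xi_n,n}^+\|-1/n$ for all $n$.*

**Proof.** An *array* on a limit ordinal $\gamma\le\omega_1$ assigns to each $\xi<\gamma$ and $n\ge1$ a pair of disjoint finite subsets of $(\xi,\gamma)$. By the usual coding, $\diamondsuit$ provides arrays $D_\gamma$ on the countable limit ordinals $\gamma$ such that every array on $\omega_1$ restricts to some $D_\gamma$.

We define bases of compact open neighborhoods by recursion. Zero and the successor ordinals are isolated. At a limit $\gamma$, choose $\xi_n\uparrow\gamma$ so that both sets of the pair $(A_n,A_n')=D_\gamma(\xi_n,n)$ lie in $(\xi_n,\xi_{n+1}]$. Choose compact open sets $V_n$ with
$$A_n\subseteq V_n\subseteq(\xi_n,\xi_{n+1}]\setminus A_n'.$$
The basic neighborhoods of $\gamma$ are the compact sets $\{\gamma\}\cup\bigcup_{n\ge j}V_n$, $j\ge1$. The resulting topology is locally compact and refines the order topology.

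The set $V=\{\gamma\}\cup\bigcup_nV_n$ contains every $A_n$ and misses every $A_n'$. The union of the $A_n'$ has no accumulation point, since $\gamma$ is the only candidate. Hence every $x\in\mathbb X$ tends to zero uniformly on $A_n'$ as $n\to\infty$.

Compact subsets of $\Omega$ are countable, so $\mathbb X^*=\ell_1(\omega_1)$, and $\mu_{\xi,n}$ is supported in $(\xi,\omega_1)$. Choose a finite subset $H_{\xi,n}$ of its support outside which its total variation is less than $1/n$. For (i), apply the preceding observations at an ordinal $\gamma$ where the array $(\emptyset,H_{\xi,n})$ restricts to $D_\gamma$. For (ii), use the array which splits $H_{\xi,n}$ into its positive and its negative atoms. $\square$

We also need Monteiro's theorem [12]. It concerns a total preorder on a path connected space whose upper and lower sections are closed. Such a preorder is represented by a continuous real function provided some countable set contains an upper bound and a lower bound for each point.

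**Theorem 5.2.** *Assume $\diamondsuit$. There is a Banach space of density $\aleph_1$ on which every admissible bifunction that is skew-symmetric in sign has a continuous objective.*

**Proof.** Take the space of Lemma 5.1. It is the increasing union of the proper separable closed subspaces $\mathbb X_\xi$, so its density is $\aleph_1$.

Given $f$, write $x\sqsubseteq y$ when $f(x,y)\ge0$. Skew-symmetry in sign and cyclic pseudomonotonicity make this a total preorder with closed sections. Its strict lower sections $U(y)=\{z:f(y,z)<0\}$ are open and convex. Any function representing $\sqsubseteq$ is an objective. By Monteiro's theorem, it remains to exclude two cases.

*Suppose there is no countable cofinal set.* Using the separability of $\mathbb X_\alpha$, choose a strictly increasing family $(y_\alpha)_{\alpha<\omega_1}$ with $\mathbb X_\alpha\subseteq U(y_\alpha)$. Let $q_\alpha$ be the Minkowski functional of $U(y_\alpha)\cap(-U(y_\alpha))$. These are nonzero continuous seminorms, nonincreasing in $\alpha$, and $q_\alpha$ vanishes on $\mathbb X_\alpha$. Since $\operatorname{cl}U(y_\alpha)\subseteq U(y_{\alpha+1})$,
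$$q_\alpha(x)>0\quad\Longrightarrow\quad q_{\alpha+1}(x)<q_\alpha(x).\tag{9}$$

The positive numbers $\sup\{q_\alpha(x):0\le x\le1\}$ are nonincreasing in $\alpha<\omega_1$. They therefore equal a constant $m>0$ from some index $\alpha_0$ on. By the Hahn–Banach theorem there are functionals with
$$|\langle\mu_{\xi,n},\cdot\rangle|\le q_{\max\{\xi,\alpha_0+1\}},\qquad\|\mu_{\xi,n}^+\|>m-1/n.$$
Lemma 5.1(ii) gives a compact open set $V$ whose indicator satisfies
$$q_{\alpha_0+1}(\mathbf 1_V)\ge m\ge q_{\alpha_0}(\mathbf 1_V).$$
This contradicts (9).

*Suppose there is no countable coinitial set.* Choose a decreasing family $(y_\alpha)_{\alpha<\omega_1}$ with $U(y_\alpha)\cap\mathbb X_\alpha=\emptyset$. The sets $U(y_\alpha)$ are nonempty, open and decreasing. For some $\varepsilon>0$, uncountably many of them contain a ball of radius $\varepsilon$, and hence all of them do. Let $z_\alpha$ be the center of such a ball.

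By separation there is a norm-one functional $\mu_\alpha$ which vanishes on $\mathbb X_\alpha$ and is positive on $U(y_\alpha)$. Then $\langle\mu_\alpha,z_\beta\rangle\ge\varepsilon$ for all $\beta\ge\alpha$. Lemma 5.1(i), applied to $\mu_{\xi,n}=\mu_\xi$, gives a weak$^*$ null sequence $(\mu_{\xi_n})$. Evaluating it at $z_\beta$, with $\beta=\sup_n\xi_n$, yields a contradiction. $\square$

In the opposite direction, Todorcevic [17] proved that under Martin's Maximum every Banach space of density $\aleph_1$ has a quotient with a Schauder basis of length $\omega_1$ (see also [6]).

**Corollary 5.3.** *Consider the assertion that every Banach space of density $\aleph_1$ carries an admissible bifunction which is skew-symmetric in sign and has no objective. It is false under $\diamondsuit$. Under Martin's Maximum it is true, and the bifunction can be taken $C^\infty$ and convex in the second variable.*

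**Proof.** The first claim is Theorem 5.2. For the second, normalize the basis given by Todorcevic's theorem and compose its coordinate functionals with the quotient map. The resulting functionals are nonzero. They satisfy (8), because the partial sums of a transfinite basis expansion converge at every limit ordinal. They are bounded by the uniform boundedness principle, so Example 4.3 applies. $\square$

We do not know whether ZFC provides, on every nonseparable Banach space, a jointly continuous admissible bifunction without an objective when skew-symmetry in sign is not required.
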